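# Sharp Attenuation Bounds and Variable Selection for the Marginal Model of Multi-center Competing Risks Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the marginal proportional subdistribution hazard (PSH) model estimates and selects when the stratified PSH model is true. The question arises from a kidney transplant study in which the two models selected different risk factors. Centers are assumed to share a covariate distribution and a censoring distribution, but their baselines are arbitrary. Let $\rho$ be the largest cumulative incidence of any patient in any center. For every covariate distribution, the marginal slope of the center-specific prognostic index lies in $(-(1-\rho)\log(1-\rho)/\rho,\ 1]$, and this range is exact. For independent covariates, every individual coefficient is attenuated if $\rho\le 1-1/e$, and this threshold cannot be raised. Inactive covariates stay inactive, for all center effects and all active coefficients, if and only if their regression on the active covariates is affine. The results carry over to the penalized marginal estimator for any number of centers.

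## 1 Introduction

Graft failure after a kidney transplant is studied with registry data from many centers. Death with a functioning graft is a competing risk, and centers differ in both the level and the timing of failure. One center may lose grafts soon after surgery and another during later care.

Two extensions of the PSH model (Fine and Gray, 1999) are used for such data. The stratified model of Zhou et al. (2011) gives each center its own baseline. The marginal model of Zhou et al. (2012) pools the centers. Fu et al. (2016) penalized both and found that the marginal model selected more risk factors. They related the two coefficient vectors through a positive stable frailty, under which pooling multiplies all coefficients by one number in $(0,1)$ (Hougaard, 1986). However, the purpose of stratification is to allow center effects that no frailty describes.

Earlier work on omitted heterogeneity mostly concerns a factor that multiplies the hazard of a Cox model. Gail et al. (1984) and Struthers and Kalbfleisch (1986) studied the resulting bias toward zero. The closest result is that of Bretagnolle and Huber-Carol (1988), who obtained attenuation for one retained covariate, and for several retained covariates over a limited period of follow-up. Henderson and Oman (1999) and Lin et al. (2013) derived bias formulas. Bifenzi and Jacqmin-Gadda (2026) and Jeong (2026) give recent accounts. Li and Duan (1989) showed that a linearity condition on the covariates preserves the direction of the coefficient vector under misspecification. Kosorok et al. (2004) obtained results on signs and directions for misspecified frailty models.

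In this paper, we remove the assumption that the center effect is multiplicative. We prove that the prognostic index is still attenuated and find the exact range of the attenuation factor. For individual coefficients, we replace the restriction on follow-up by a sharp bound on risk, which does not depend on the distributions of the independent covariates or of the center effect. We also characterize the covariate distributions under which pooling cannot create a risk factor. To our knowledge, these results are new for the Cox model as well.

Section 2 describes the results, and Section 3 gives the designs that show their sharpness. Section 4 returns to the transplant study, and Section 5 discusses limitations. Formal statements and proofs are in the appendices.

## 2 Marginal and Center-specific Coefficients

### 2.1 Notation

Follow-up ends at time $\tau$. In center $k$, a patient with covariates $Z\in\mathbb R^d$ has cumulative incidence of cause 1
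$$F_{1k}(t;Z)=1-\exp\{-R\Lambda_k(t)\},\qquad R=e^{\eta},\quad \eta=\beta^TZ .$$
We call $\eta$ the prognostic index. The incidence of the competing cause is unrestricted.

Let $\Lambda$ be the cumulative baseline of the center of a randomly chosen patient. With $K$ fixed centers of sizes $n_k$ and $n$ patients in all, $\Lambda=\Lambda_k$ with probability $n_k/n$. Any other law of $\Lambda$ is also allowed. We assume the following throughout.

- **A1.** $Z$ is independent of $\Lambda$, its covariance matrix is nonsingular, and $Ee^{\theta^TZ}<\infty$ for all $\theta$.
- **A2.** $\Lambda$ is continuous and nondecreasing on $[0,\tau]$, with $\Lambda(0)=0$ and $P\{\Lambda(\tau)>0\}>0$.
- **A3.** The censoring time $C$ is independent of all other variables, and $G(t)=P(C\ge t)$ satisfies $G(\tau)>0$.

Write $S(t;z)=E\exp\{-e^{\beta^Tz}\Lambda(t)\}$, $F=1-S$ and $\bar F(t)=EF(t;Z)$. Up to an additive constant, the population log-pseudo-partial likelihood of the marginal model is
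$$\ell(\theta)=E\int_0^\tau G(t)\Big[\theta^TZ-\log E\{e^{\theta^TZ}S(t;Z)\}\Big]\,dF(t;Z). \tag{1}$$
Its unique maximizer $\gamma$ is the *marginal coefficient*. It is the target of the marginal estimator whether or not the marginal model is correct.

The largest individual risk is $\rho=\operatorname{ess\,sup}\{1-e^{-R\Lambda(\tau)}\}$. Define
$$\bar y=-\log(1-\rho),\qquad \kappa(\rho)=\frac{\bar y}{e^{\bar y}-1}=-\frac{(1-\rho)\log(1-\rho)}{\rho},\qquad \kappa(1)=0 .$$

### 2.2 Attenuation of the Prognostic Index

For $\beta\ne0$, the *marginal slope* $\alpha$ maximizes $x\mapsto\ell(x\beta)$. It is the calibration slope of the center-specific index in the pooled population. With one covariate, $\alpha=\gamma/\beta$. Theorem 1 in Appendix A states that
$$\kappa(\rho)<\alpha\le1, \tag{2}$$
with $\alpha=1$ only if there is no center effect. Every value in this interval occurs. For example, if no patient's risk exceeds 10% or 50%, the slope exceeds 0.94 or 0.69, respectively.

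Under a multiplicative frailty, the upper bound follows by comparing hazard ratios at each time. That comparison fails here. Take two centers of equal size, and let failures in the second begin after the baseline of the first has stopped at level $u>0$. At that moment, the marginal subdistribution hazard ratio between relative risks $R>1$ and $1$ is
$$R\,\frac{1+e^{-u}}{1+e^{-Ru}}>R .$$
Our proof instead compares the centers with a single center that has the same overall incidence curve.

### 2.3 Attenuation of Individual and Grouped Coefficients

Divide the covariates into groups $Z^{(1)},\dots,Z^{(J)}$, and put $\eta_j=\beta^{(j)T}Z^{(j)}$. Group $j$ is *active* if $\beta^{(j)}\neq0$. Consider the following condition on a group.

- **B.** $Z^{(j)}$ is independent of the vector of all other covariates, and $E(Z^{(j)}\mid\eta_j)$ is affine in $\eta_j$.

The second requirement is automatic for a single covariate, an inactive group or an elliptically distributed group. If every group satisfies Condition B, then $\gamma^{(j)}=\alpha_j\beta^{(j)}$ for scalars $\alpha_j$. Theorem 2 in Appendix B shows that
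$$\rho\le1-1/e\quad\Longrightarrow\quad \kappa(\rho)<\alpha_j\le1\ \text{ for every active group.} \tag{3}$$
The lower bound holds for every $\rho$. The upper bound can fail at every $\rho>1-1/e\approx63.2\%$, with only two centers and two independent covariates.

### 2.4 Variable Selection

Let $A$ index the nonzero coordinates of $\beta$, and let $N$ index the rest. Theorem 3 in Appendix C shows that $\gamma_N=0$ for all center effects and all $\beta_A$ if and only if $E(Z_N\mid Z_A)$ is affine.

Theorem 4 in Appendix D links these population results to the SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) estimators. The marginal estimator is within $O_p(n^{-1/2})$ of the coefficient $\gamma$ of the centers in the study. With bounded covariates in the setting of (3), a local maximizer of the penalized marginal likelihood recovers the signs and zeros of $\beta$, even if $K$ stays fixed.

## 3 Examples

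Neither design below has censoring before $\tau$. We repeatedly use a standard fact: if finite concave functions converge pointwise to a function with a unique maximizer, then their maximizers converge to it.

### 3.1 A Small Center with Most of the Failures

Let $\tau=1$. Let $\Lambda(t)=ht$ with probability $\pi$, and $\Lambda(t)=0$ otherwise. Put $g(x)=1-\exp(-he^x)$. As $\pi\to0$,
$$\ell(\theta)/\pi\to E\{\theta^TZg(\eta)\}-Eg(\eta)\,\log Ee^{\theta^TZ}.$$
The limit has a unique maximizer $\gamma^0$, by the argument given for $\ell$ in Appendix A. Hence $\gamma\to\gamma^0$, where
$$\frac{E(Ze^{\gamma^{0T}Z})}{Ee^{\gamma^{0T}Z}}=\frac{E\{Zg(\eta)\}}{Eg(\eta)}. \tag{4}$$
This design approaches the lower bound in (2) and produces the spurious coefficients of Theorem 3. By continuity, the zero baseline may be replaced by a small positive multiple of $t$.

### 3.2 A Small Group of High-risk Patients

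Let $\varepsilon$ be small and $L=\log(1/\varepsilon)$. Let $Z_1$ be Bernoulli$(1/2)$. Independently, let $Z_2=L$ with probability $\varepsilon^{3/2}$, and otherwise let $Z_2$ be $0$ or $1$ with equal probabilities. Take
$$\beta=(\log s_0,\,1)^T,\quad 0<s_0<1,\qquad \Lambda=\varepsilon\Lambda_0,$$
where $\Lambda_0(t)=t$ in one center and $\Lambda_0(t)=\min(t,1)$ in a second center of equal size. Then $\rho=1-e^{-\tau}$.

For every $\tau>1$, suitable $s_0$ and $\varepsilon$ give $\gamma_1/\beta_1>1$. The example locates the threshold; we do not claim that its inflation is large. For large $\tau$, the same construction gives inflation under a multiplicative frailty.

## 4 Application

Fu et al. (2016) simulated Gaussian covariates, which form one group satisfying Condition B. The relation $\gamma=\alpha\beta$ with $0<\alpha\le1$ therefore does not depend on their positive stable frailty. It also holds for their three centers with log-normal, Gompertz and Weibull mixture baselines.

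In their analysis of 33,690 transplants from 256 centers, they suggested that some factors may act on the marginal incidence without acting on the center-specific incidence. Theorem 3 shows that nonzero marginal coefficients of this kind can arise even when all centers treat the same mix of patients. Under A1–A3, they require a nonlinear regression of the inactive factors on the active ones.

Tuning is another possible explanation of their finding. Their marginal BIC charges $\log K\approx5.5$ per degree of freedom, whereas their stratified BIC charges $\log n\approx10.4$. We have not reanalyzed these data.

## 5 Discussion

Ignoring an arbitrary center effect attenuates the prognostic index, by an amount that the largest individual risk controls sharply. Individual coefficients are less stable. Even for independent covariates, their attenuation is guaranteed only up to a risk of $1-1/e$.

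The results assume a common covariate distribution and common censoring, so they do not cover confounding by center. The upper bound in (3) also uses Condition B for all groups. We do not know whether the same threshold holds for one independent covariate when the remaining covariates have an arbitrary joint distribution.

## Appendix A Properties of the Marginal Slope

For $f=f(Z)$ of at most linear growth and $c=e^{\theta^TZ}$, define
$$V(t;f,c)=E\{fF(t;Z)\}-\int_0^t\frac{E\{fcS(x;Z)\}}{E\{cS(x;Z)\}}\,d\bar F(x),$$
$$U(f;c)=\int_0^\tau G(t)\,dV(t;f,c)=EV(C\wedge\tau;f,c). \tag{5}$$
Both are linear in $f$ and vanish for constant $f$. Moreover, $\nabla\ell(\theta)=U(Z;e^{\theta^TZ})$.

The matrix $-\nabla^2\ell$ is the integral, against $G\,d\bar F$, of the covariance of $Z$ under the weight $cS(t;Z)$. Thus $\ell$ is strictly concave. Put $O(z)=\int_0^\tau G\,dF(t;z)>0$. Since $S(t;z)\ge S(\tau;z)>0$, every $w\neq0$ satisfies
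$$\limsup_{x\to\infty}\ell(xw)/x\le E\{O(Z)(w^TZ-\operatorname{ess\,sup}w^TZ)\}<0 .$$
Hence $\ell$ has compact upper level sets and a unique maximizer on every nonempty closed convex set.

**Theorem 1.** *Let $\beta\ne0$. The following hold under Conditions A1–A3.*

*(a.) $U(f;R)\le0$ whenever $f$ is a nondecreasing function of $\eta$ of at most linear growth.*

*(b.) $\kappa(\rho)<\alpha\le1$. Equality $\alpha=1$ holds if and only if $\Lambda$ is almost surely one fixed function on $[0,\tau]$.*

*(c.) For each $\rho\in(0,1)$, every value in $(\kappa(\rho),1]$ is attained with one binary covariate and at most two centers.*

Part (a), with $f=I(\eta>x)$, is a statement about calibration. If $\beta$ is kept and one pooled baseline is fitted, the fitted expected number of failures is at least the true expected number in every upper range of the index.

Define
$$p(u)=E(1-e^{-Ru}),\quad B(u)=E\{f(1-e^{-Ru})\},\quad a=p',\quad b=B',\quad m=b/a .$$
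Let $E_u$ denote expectation under the law with density $Re^{-Ru}/a(u)$ relative to the law of $Z$. Then $m(u)=E_uf$ and $m'(u)=-\operatorname{Cov}_u(f,R)$. Let $\mathcal I=[0,\operatorname{ess\,sup}\Lambda(\tau)]$, read as $[0,\infty)$ if the supremum is infinite.

**Lemma 1.** *Let $R>0$ have any law, and let $f,q$ be nondecreasing functions of $R$. If $R,f,q,Rf,Rq,Rfq$ are integrable, then*
$$E\{R(f-Ef)(q-Eq)\}\ge0 .$$
*The inequality is strict if $R$ is nondegenerate and both functions are strictly increasing.*

*Proof.* With three independent copies, the expression equals $E\{R_1(f_1-f_2)(q_1-q_3)\}$. Sum the integrand over the six permutations, and relabel so that $R_1\le R_2\le R_3$. Put $x=f_2-f_1$, $x'=f_3-f_2$, $y=q_2-q_1$ and $y'=q_3-q_2$. The sum is
$$2R_1xy+2R_3x'y'+(R_1-R_2+R_3)(xy'+x'y)\ge0 .$$
For strictly increasing functions it vanishes only if $R_1=R_3$. ∎

**Lemma 2.** *Suppose that $m$ is nonincreasing on $\mathcal I$ and that*
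$$b(v)-m(u)a(v)\ge m'(u)\{p(v)-p(u)\},\qquad u,v\in\mathcal I. \tag{6}$$
*Then $V(t;f,R)\le0$ for all $t$, and so $U(f;R)\le0$.*

*Proof.* Define $u_t\in\mathcal I$ by $p(u_t)=\bar F(t)=Ep\{\Lambda(t)\}$. It is continuous and nondecreasing, so $B(u_t)=\int_0^tm(u_x)\,d\bar F(x)$. Therefore
$$V(t;f,R)=\Big[EB\{\Lambda(t)\}-B(u_t)\Big]-\int_0^t\left[\frac{Eb\{\Lambda(x)\}}{Ea\{\Lambda(x)\}}-m(u_x)\right]d\bar F(x). \tag{7}$$
Since $dB/dp=m$, the function $B\circ p^{-1}$ is concave. The first bracket is thus nonpositive by Jensen's inequality. In (6), put $u=u_x$ and $v=\Lambda(x)$, and take expectations. The right side has mean zero, so the second bracket is nonnegative. ∎

**Lemma 3.** *Split $Z$ into two independent parts, the second possibly empty. Let $\xi$, assumed nondegenerate, be the contribution of the first part to $\eta$. Let $c_0$ be the exponential of a linear function of the second part. Then $U(\xi;e^{k\xi}c_0)>0$ for every real $k\le\kappa(\rho)$.*

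*Proof.* Put $c=e^{k\xi}c_0$ and $f=\xi-E(\xi e^{k\xi})/Ee^{k\xi}$. Condition on $\Lambda$ and on the second part of $Z$. We apply the covariance inequality for monotone functions under the weight $e^{k\xi}$.

First, $e^{-R\Lambda(t)}$ is nonincreasing in $\xi$, so $E\{fcS(t;Z)\}\le0$.

Second, if $\Lambda(t)>0$, the logarithmic derivative of $e^{-k\xi}\{1-e^{-R\Lambda(t)}\}$ in $\xi$ is
$$\frac{y}{e^y-1}-k,\qquad y=R\Lambda(t).$$
By independence, $y<\bar y$ whenever $\xi<\operatorname{ess\,sup}\xi$, so this derivative is positive there. Hence $E\{fF(t;Z)\}\ge0$, with strict inequality at $t=\tau$.

It follows that $V(t;f,c)\ge0$ and $V(\tau;f,c)>0$. Now use (5) and $G(\tau)>0$. ∎

### A.1 Proof of Theorem 1.a

We have $m'(u)=-\operatorname{Cov}_u(f,R)\le0$. For $v\ne u$, the function
$$q(R)=-\int_0^{v-u}e^{-Rx}\,dx=\frac{e^{-R(v-u)}-1}{R}$$
is strictly increasing, whichever sign $v-u$ has. Direct calculation gives
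$$a(u)E_u[Rq\{f-m(u)\}]=b(v)-m(u)a(v),\qquad a(u)E_uq=p(u)-p(v),$$
and $E_u[R\{f-m(u)\}]=-m'(u)$. Thus Lemma 1, applied under $E_u$, is exactly (6). Lemma 2 completes the proof. ∎

### A.2 Proof of Theorem 1.b

The derivative of $x\mapsto\ell(x\beta)$ is $U(\eta;e^{x\eta})$, which is strictly decreasing. It is positive at $\kappa(\rho)$ by Lemma 3 and nonpositive at $1$ by part (a). This proves the bounds.

If $\Lambda$ is nonrandom, both brackets in (7) vanish and $\alpha=1$. Conversely, let $\alpha=1$. Since $V\le0$ and $G(\tau)>0$, equation (5) gives $V(\tau;\eta,R)=0$. For $f=\eta$, inequality (6) is strict when $v\ne u$. By (7), the set $\mathcal T$ of times at which $\Lambda(t)$ is degenerate therefore has full $d\bar F$ measure.

The set $\mathcal T$ is closed and contains $0$. Given $t$, let $t_0$ be its last point in $[0,t]$. Then $\bar F(t)=\bar F(t_0)$, so $\Lambda(t)=\Lambda(t_0)$ almost surely. Hence $\mathcal T=[0,\tau]$, and continuity shows that $\Lambda$ is nonrandom. ∎

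### A.3 Proof of Theorem 1.c

In Section 3.1, take $Z$ Bernoulli$(1/2)$, $\beta=-\delta<0$ and $h=\bar y$. The largest risk is $\rho$. Equation (4) gives
$$\frac{\gamma^0}{\beta}=\frac{\log g(0)-\log g(-\delta)}{\delta}\to\frac{g'(0)}{g(0)}=\kappa(\rho)\qquad(\delta\to0).$$
Thus $\alpha$ is arbitrarily close to $\kappa(\rho)$ for suitable small $\delta$ and $\pi$. For fixed $\delta$, it is continuous in $\pi\in(0,1]$ and equals $1$ at $\pi=1$. ∎

## Appendix B Properties of Individual and Grouped Coefficients

**Theorem 2.** *The following hold under Conditions A1–A3.*

*(a.) Let group $j$ satisfy Condition B. If it is inactive, then $\gamma^{(j)}=0$. If it is active, then $\gamma^{(j)}=\alpha_j\beta^{(j)}$ with $\alpha_j>\kappa(\rho)$.*

*(b.) Let every group satisfy Condition B. If $\rho\le1-1/e$, or if only one group is active, then $\alpha_j\le1$ for every active group.*

*(c.) For every $\rho\in(1-1/e,1)$, there is a model with two centers, two independent finitely valued covariates and largest risk $\rho$ in which $\gamma_1/\beta_1>1$. For all $\rho<1$ sufficiently close to $1$, the two baselines can be taken proportional.*

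### B.1 Proof of Theorem 2.a

Proportionality follows from the conditioning argument of Li and Duan (1989). Maximize $\ell$ subject to $\theta^{(j)}$ being a multiple of $\beta^{(j)}$, and let $c=e^{\theta^TZ}$ at the maximizer. Then $c$, $F$ and $S$ depend on $Z^{(j)}$ only through $\eta_j$. By Condition B,
$$U(Z^{(j)};c)=U\{E(Z^{(j)}\mid\eta_j);c\}=0,$$
because $U(1;c)=U(\eta_j;c)=0$. The other scores also vanish, so the constrained maximizer is $\gamma$. For an active group, Lemma 3 with $\xi=\eta_j$ excludes $\alpha_j\le\kappa(\rho)$. ∎

### B.2 Proof of Theorem 2.b

If only group $j$ is active, then $\gamma=\alpha_j\beta$ and Theorem 1 applies. Now let $\rho\le1-1/e$, so that $uR\le1$ almost surely for all $u\in\mathcal I$.

Maximize $\ell$ over the vectors with $\theta^{(l)}=x_l\beta^{(l)}$ and all $x_l\le1$. Let $c=\exp(\sum_lx_l\eta_l)$ at the maximizer. Then $U(\eta_j;c)=0$ if $x_j<1$, and $U(\eta_j;c)\ge0$ if $x_j=1$. It suffices to prove
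$$U(\eta_j;c)\le0\quad\text{for each active group with }x_j=1. \tag{8}$$
Indeed, all these scores then vanish, and by part (a) the constrained maximizer is $\gamma$.

Fix such a $j$. Put $s=e^{\eta_j}$, $\bar s=\operatorname{ess\,sup}s$, $W=R/s$ and $f=\eta_j-E_0\eta_j$. Recall that $E_0$ weights the law of $Z$ by $R$. The groups remain independent under this weight.

*Step 1: replacing $c$ by $R$.* For $0\le u\le1/\bar s$, define
$$H(u)=E_0e^{-su},\qquad Q(u)=-E_0(fe^{-su}).$$
The function $H$ is positive and decreasing. Also $Q(0)=0$ and
$$Q'(u)=\operatorname{Cov}_0(\log s,\,se^{-su})\ge0,$$
since $se^{-su}$ increases in $s$ while $su\le1$. So $Q$ is nonnegative and nondecreasing.

Let $E^c$ weight the law of $Z$ by $c$. Under $E^c$, the variable $s$ is independent of $W$ and has the same law as under $E_0$. Each other $\eta_l$ is stochastically no larger than under $E_0$, because its likelihood ratio is proportional to the nonincreasing function $e^{(x_l-1)\eta_l}$. By independence, $W$ is stochastically no larger as well. Averaging also over $\Lambda$, we obtain
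$$\frac{E\{fcS(t;Z)\}}{E\{cS(t;Z)\}}=-\frac{E^cQ\{W\Lambda(t)\}}{E^cH\{W\Lambda(t)\}}\ge-\frac{E_0Q\{W\Lambda(t)\}}{E_0H\{W\Lambda(t)\}}=\frac{E\{fRS(t;Z)\}}{E\{RS(t;Z)\}} .$$
Thus $U(f;c)\le U(f;R)$. It remains to verify the hypotheses of Lemma 2 for $f$.

*Step 2: monotonicity of $m$.* On $\mathcal I$, the function $b(u)=-a(0)E_0Q(Wu)$ is nonpositive and nonincreasing. The function $a$ is positive and decreasing. Hence $m=b/a$ is nonpositive and nonincreasing.

*Step 3: inequality (6).* Fix $u\in\mathcal I$ and put $\phi(v)=b(v)-m(u)a(v)$. Then $\phi(u)=0$ and $\phi'(u)/a(u)=m'(u)$. So (6) follows if $\phi$ is convex as a function of $p(v)$. We have
$$\frac{d}{dv}\frac{\phi'(v)}{a(v)}=\frac{d}{dv}\{-E_v(fR)+m(u)E_vR\}=\operatorname{Cov}_v(fR,R)-m(u)\operatorname{Var}_v(R).$$
Since $m(u)\le0$, it is enough to show that $\operatorname{Cov}_v(fR,R)\ge0$.

Put $r=E_vR$ and
$$\Psi(x)=E_0\{xW(xW-r)e^{-vxW}\},\qquad 0<x\le\bar s .$$
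Then
$$E_0\{f\Psi(s)\}=\frac{a(v)}{a(0)}\operatorname{Cov}_v(fR,R),\qquad \bar\Psi:=E_0\Psi(s)=\frac{a(v)}{a(0)}\operatorname{Var}_v(R)>0 .$$
Because $vxW\le1$,
$$\frac{d}{dx}\frac{\Psi(x)}{x}=E_0\{W^2(1-vxW+vr)e^{-vxW}\}\ge0 .$$
Once $\Psi$ is positive, it is therefore increasing. As $\Psi(0+)=0$, there is an $x_0\in(0,\bar s]$ with $\Psi\le\bar\Psi$ to its left and $\Psi\ge\bar\Psi$ to its right. Consequently,
$$E_0\{f\Psi(s)\}=E_0\big[(\log s-\log x_0)\{\Psi(s)-\bar\Psi\}\big]\ge0 .$$
Lemma 2 now gives $U(f;R)\le0$, which proves (8). ∎

### B.3 Proof of Theorem 2.c

Use the design of Section 3.2 with $\tau=\bar y>1$. Put
$$s=s_0^{Z_1},\quad \sigma=Es,\quad f=\log s-E(s\log s)/\sigma,\quad M(t)=E\Lambda_0(t).$$
Note that $E(fs)=0$. Consider $c=se^{xZ_2}$ with $|x-1|\le\varepsilon^{1/4}$. The following estimates are uniform in $x$ and $t$ as $\varepsilon\to0$.

On $\{Z_2\ne L\}$, we have $S=1+O(\varepsilon)$ and $dF=\varepsilon R\{1+O(\varepsilon)\}\,dM$. On $\{Z_2=L\}$, we have $0\le dF\le dM$ and $c=s\varepsilon^{-1}\{1+o(1)\}$. Hence
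$$d\bar F=\varepsilon\Big\{\frac{\sigma(1+e)}2+O(\varepsilon^{1/2})\Big\}dM,\qquad E(cS)=\frac{\sigma(1+e^x)}2+O(\varepsilon^{1/2}).$$
The same estimates give
$$U(Z_2;c)=\varepsilon M(\tau)\frac{\sigma(1+e)}2\left\{\frac e{1+e}-\frac{e^x}{1+e^x}+O(\varepsilon^{1/2}L)\right\}.$$
Since $\varepsilon^{1/2}L=o(\varepsilon^{1/4})$, this score changes sign on the interval for $x$. It therefore vanishes at some $x_\varepsilon$ in that interval.

Next consider $U(f;c)$. By $E(fs)=0$ and independence, the set $\{Z_2\neq L\}$ contributes $O(\varepsilon^2)$ to $E(fF)$ and $O(\varepsilon)$ to $E(fcS)$. Also $d\bar F/E(cS)=\varepsilon\{1+o(1)\}\,dM$. The total contribution of that set to $U(f;c)$ is thus $O(\varepsilon^2)$. Adding the contribution of $\{Z_2=L\}$ gives
$$\varepsilon^{-3/2}U(f;c)\to E\{fsD(s)\},\qquad D(z)=E\int_0^\tau e^{-z\Lambda_0(t)}\{d\Lambda_0(t)-dM(t)\}.$$
The limit is a positive multiple of $D(1)-D(s_0)$. For the two baselines of Section 3.2,
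$$D(z)=\frac14\int_1^\tau(e^{-zt}-e^{-z})\,dt,\qquad D'(1)=\frac14\int_1^\tau(e^{-1}-te^{-t})\,dt>0 .$$
Fix $s_0<1$ close enough to $1$ that $D(1)>D(s_0)$, and then take $\varepsilon$ small.

At $(1,x_\varepsilon)$, the concave function $(x_1,x_2)\mapsto\ell(x_1\beta_1,x_2)$ has a positive derivative in $x_1$ and a zero derivative in $x_2$. Its maximizer must have $x_1>1$. That is, $\gamma_1/\beta_1>1$.

For proportional baselines, let $\Lambda_0(t)$ be $t/2$ or $3t/2$ with equal probabilities, so that $\rho=1-e^{-3\tau/2}$. The estimates above are unchanged, and $D(z)\to-1/(3z)$ as $\tau\to\infty$. Hence $D(1)>D(1/2)$ for all large $\tau$, and the argument applies with $s_0=1/2$. ∎

## Appendix C Inactive Covariates

**Theorem 3.** *Fix the law of $Z$ and a partition of its coordinates into nonempty sets $A$ and $N$. The following hold under Conditions A1–A3.*

*(a.) If $E(Z_N\mid Z_A)$ is affine, then $\beta_N=0$ implies $\gamma_N=0$ for every center effect.*

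*(b.) Otherwise, there are a vector $\beta$ with support $A$ and two centers with proportional baselines for which $\gamma_N\neq0$. If $Z$ is bounded, $\rho$ can be made arbitrarily small.*

### C.1 Proof of Theorem 3.a

Maximize $\ell$ subject to $\theta_N=0$. At the maximizer, $c$, $F$ and $S$ depend only on $Z_A$. As in Section B.1, $U(Z_N;c)=U\{E(Z_N\mid Z_A);c\}=0$, so this maximizer is $\gamma$. ∎

### C.2 Proof of Theorem 3.b

For some $j\in N$, the least squares residual $\zeta$ of $Z_j$ on $(1,Z_A)$ has $E(\zeta\mid Z_A)\not\equiv0$. By uniqueness of Laplace transforms, the analytic function $w\mapsto E(\zeta e^{w^TZ_A})$ is not identically zero. Let
$$P_k(w)=E\{\zeta(w^TZ_A)^k\}/k!$$
be its first nonzero homogeneous term. The normal equations give $k\ge2$. Choose $w$ with no zero coordinate and $P_k(w)\ne0$.

Use the design of Section 3.1 with $\beta=(\delta w,0)$, and put $g_i=g^{(i)}(0)/g(0)$. The implicit function theorem applied to (4) gives
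$$\gamma^0=\delta g_1(w,0)+O(\delta^2).$$
Suppose that $\gamma^0_N=0$ along a sequence of positive $\delta\to0$. Since $\zeta$ is affine in $Z$, equation (4) remains true with $\zeta$ in place of the factor $Z$. Expand both sides, using that each derivative of $g$ is bounded. This gives
$$\delta^kg_1^kP_k(w)=\delta^kg_kP_k(w)+o(\delta^k),$$
so $g_1^k=g_k$. However, as $h\to0$,
$$g_k=1-(2^k-1)h/2+O(h^2),\qquad g_1^k=1-kh/2+O(h^2).$$
These differ for all small $h>0$, since $2^k-1>k$.

Fix such an $h$. Then $\gamma^0_N\ne0$ for small $\delta>0$, and hence $\gamma_N\ne0$ for small $\pi$. If $Z$ is bounded, taking $h$ and $\delta$ small makes $\rho$ small. ∎

## Appendix D Large Sample Properties of the Penalized Marginal PSH Model

For patient $i$, let $X_i\le\tau$ be the observed time and $\Delta_i\in\{0,1,2\}$ the observed cause, with $0$ denoting censoring. With the pooled Kaplan–Meier estimator $\hat G$, put
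$$\hat w_i(t)=I(X_i\ge t)+I(X_i<t,\Delta_i=2)\,\hat G(t)/\hat G(X_i),$$
$$l^M(\theta)=\sum_{i:\Delta_i=1}\Big\{\theta^TZ_i-\log\sum_{i'}\hat w_{i'}(X_i)e^{\theta^TZ_{i'}}\Big\}.$$
We condition on the centers, whose number, sizes and baselines may change with $n$. Let $\gamma_n$ maximize (1) when $\Lambda=\Lambda_k$ with probability $n_k/n$. We add two conditions.

- **D1.** Patients are independent given the centers. The covariates are bounded and have the same fixed law in every center. The vector $\beta$ and the function $G$ are fixed, and $C$ has no atoms in $[0,\tau)$.
- **D2.** The sequence $\gamma_n$ is bounded. The quantities $1-\rho$ and $\bar F(\tau)$, and the pooled probability of being free of both events at $\tau$, are bounded away from zero.

**Theorem 4.** *The following hold as $n\to\infty$ under Conditions A1–A3, D1 and D2.*

*(a.) The maximizer of $l^M$ is $\gamma_n+O_p(n^{-1/2})$.*

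*(b.) Suppose that the nonzero coordinates of $\gamma_n$ are bounded away from zero. Let $p_\lambda$ be the SCAD or MCP penalty, with $\lambda\to0$ and $n^{1/2}\lambda\to\infty$. With probability tending to one, $l^M(\theta)-n\sum_jp_\lambda(|\theta_j|)$ has a local maximizer with the signs and zeros of $\gamma_n$. This maximizer is $\gamma_n+O_p(n^{-1/2})$.*

In the setting of Theorem 2.b, with $\rho$ bounded away from $1$, both requirements on $\gamma_n$ are automatic. Its signs and zeros are then those of $\beta$.

### D.1 Proof of Theorem 4.a

All patients have the same censoring hazard. The number at risk just before $\tau$ exceeds a fixed multiple of $n$ with probability tending to one. The martingale representation of the Kaplan–Meier estimator and Lenglart's inequality therefore give $\sup_{t\le\tau}|\hat G(t)-G(t)|=O_p(n^{-1/2})$.

With $G$ in place of $\hat G$, the weight of a patient in center $k$ has conditional mean $G(t)\{1-F_{1k}(t;Z_i)\}$. An average of independent bounded variables multiplied by $I(X_i\ge t)$ or $I(X_i<t)$ is within $O_p(n^{-1/2})$ of its mean, uniformly in $t$. This follows by symmetrizing, sorting the $X_i$ and applying Doob's inequality, none of which requires identical distributions. Hence, for $q=0,1,2$,
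$$\sup_{t\le\tau}\Big\|n^{-1}\sum_i\hat w_i(t)Z_i^{\otimes q}e^{\gamma_n^TZ_i}-G(t)E\{Z^{\otimes q}e^{\gamma_n^TZ}S(t;Z)\}\Big\|=O_p(n^{-1/2}).$$

Substitute these expectations into the first two derivatives of $n^{-1}l^M$ at $\gamma_n$. The error is $O_p(n^{-1/2})$. What remains are averages of independent bounded terms, with means $\nabla\ell(\gamma_n)=0$ and $\nabla^2\ell(\gamma_n)$.

By D1 and D2, the eigenvalues of $-\nabla^2\ell(\gamma_n)$ are bounded away from zero. The third derivatives of $n^{-1}l^M$ are uniformly bounded because $Z$ is bounded. Taylor's theorem and concavity give the result. ∎

### D.2 Proof of Theorem 4.b

The argument follows Fan and Li (2001). Let $\tilde\gamma$ maximize $l^M$ over the vectors that vanish wherever $\gamma_n$ does. The preceding proof gives $\tilde\gamma-\gamma_n=O_p(n^{-1/2})$ and $\nabla l^M(\tilde\gamma)=O_p(n^{1/2})$.

With probability tending to one, the nonzero coordinates of $\tilde\gamma$ have the correct signs and lie in the interior of the region where the penalty is constant. The scores of these coordinates vanish, and all other scores are smaller than $n\lambda/2$ in absolute value. Since $p_\lambda(|x|)\ge\lambda|x|/2$ near zero, concavity of $l^M$ shows that $\tilde\gamma$ is a local maximizer of the penalized objective. ∎
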